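# The Price of Missing Ground Truth: Minimax Rates for Source Reliability with Features

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how well the accuracies of conflicting data sources can be estimated without ground truth, when accuracy is a logistic function of $d$ source features. For $N$ observations, the main theorem of SLiMFast bounds the average Kullback–Leibler error by a term of order $\sqrt{d/N}$, plus a term that does not vanish as objects are added. We give polynomial-time estimators with error of order $d/N$ and no such floor, for arbitrary features. We also find how the error depends on the density of observations and on the margin by which sources beat chance. For sparse data and a small margin, the optimal error decays first as $N^{-1/2}$, then as $N^{-2/3}$, and finally as $N^{-1}$. When there are many sources, a lower bound matches this rate up to logarithmic factors and a constant rescaling of the density.

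## 1. INTRODUCTION

Data fusion settles conflicts among sources by estimating how often each source is right. In SLiMFast, Joglekar, Rekatsinas, Garcia-Molina, Parameswaran and Ré [1] model this probability as a logistic function of $d$ features of the source.

Suppose that each of $m$ sources reports on each of $n$ objects with probability $p$, so that $N=nmp$ observations are expected. Suppose also that all accuracies lie in $[\frac12+\frac\delta2,\,1-\frac\delta2]$. Theorem 3 of [1] states that, without ground truth, the accuracies can be estimated with average Kullback–Leibler (KL) error

$$O\left(\frac{\log n}{m\delta}+\sqrt{\frac{d\,\log^2(nm)}{N\delta}}\right).\tag{1}$$

**Example 1.** *A million articles each make one or two claims, and a typical claim is addressed by two articles. Ten features describe each article. No article makes enough claims to be assessed alone, so its accuracy must be learned through its features.*

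**The Need for Features.** The crowdsourcing literature has sharp guarantees for models with one free accuracy per source [3, 4, 5]. Their squared errors are at best of order $1/(np)=m/N$, which is uninformative in Example 1. We know of no earlier improvement of (1) that uses the features.

**The Need for Sharp Rates.** Bound (1) has no matching lower bound. It leaves open whether its square root and its first term are necessary, and how much is lost by having no labels.

*Our Approach.* We score each source against a weighted vote of other sources and fit the logistic model to the scores. Three steps make this optimal.

(1) The votes come from three disjoint groups, which calibrate one another. This avoids the bias behind the first term of (1). The curvature of the logistic loss then gives the rate $d/N$.

(2) The voting weights come from a spectral method in the span of the features, whose sample requirement depends on $d$ rather than $m$.

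(3) If the first fit finds enough highly accurate sources, we refit using only their votes. This gives the $N^{-2/3}$ phase.

*Summary of Contributions.* Section 2 gives the model and Section 3 the estimators. Section 4 states a fast rate with no floor (Theorem 1), our main upper bound, which implies (1) (Theorem 2), and the lower bound (Theorem 3). All proofs are in the Appendix.

## 2. PRELIMINARIES

We use the model in which [1] derives (1). There are $m\ge3$ sources and $n$ objects. Each object has an arbitrary unknown value $y_o\in\{\pm1\}$. We observe $X_{so}=y_oZ_{so}$, where the $Z_{so}$ are independent and

$$P(Z_{so}=1)=pA_s^*,\qquad P(Z_{so}=-1)=p(1-A_s^*),\qquad P(Z_{so}=0)=1-p.$$

The value $0$ means that the source is silent. The assumptions are as follows.

- $A_s^*\in[\frac12+\frac\delta2,\,1-\frac\delta2]$ for a known $\delta\in(0,\frac12]$.
- $p$ is known and $p\ge 2/m$.
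- $A_s^*=1/(1+e^{-w^*\cdot F_s})$ for known features $F_s\in\mathbb R^d$ and an unknown $w^*$.

Nothing is assumed about the norms or the conditioning of the features. After dropping redundant features, $d\le m$. We write

$$\lambda=mp,\quad N=n\lambda,\quad r=d/n,\quad \Lambda=\lambda\delta^2,\quad B=\log(2/\delta),\quad \ell=\log(3d).$$

An estimate $A$ is charged both directions of the Bernoulli KL divergence:

$$\mathcal L=\frac1m\sum_s\big[D_{KL}(A_s\|A_s^*)+D_{KL}(A_s^*\|A_s)\big].$$

Put $\theta_s=2A_s^*-1=\tanh a_s$ and $\epsilon_s=1-\theta_s$. The vector $a$ lies in the subspace $V=\{(w\cdot F_s)_s:w\in\mathbb R^d\}$. Hats denote the corresponding estimates. With $h=\hat a-a$,

$$m\mathcal L=J:=\sum_sJ_s,\qquad J_s=(\hat\theta_s-\theta_s)h_s.$$

The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ involve only universal constants. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

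## 3. THE ESTIMATION FRAMEWORK

We set aside one object $o_0$ and five disjoint batches of $n_0=\lfloor(n-1)/5\rfloor$ objects. Each batch is used once. Group indices are taken modulo 3, and $\{i,j,k\}=\{1,2,3\}$ in the algorithms. If a quantity is undefined, the output is $\hat a=0$.

### 3.1 Fitting the Model Against a Panel

A *panel* is a partition $G_1,G_2,G_3$ of the sources together with weights $v_s\in[0,1]$. The *verdict* of group $j$ on object $o$ is

$$g_{jo}=\operatorname{clip}\Big(\sum_{s\in G_j}v_sX_{so}\Big),$$

where clip is the projection onto $[-1,1]$.

**Algorithm 1: Fit.** The input is a panel and two unused batches.

1. On the first batch, compute $\alpha_{ij}=\sum_og_{io}g_{jo}\big/\sum_o|g_{io}g_{jo}|$ and $\hat\kappa_j=(\alpha_{ij}\alpha_{jk}/\alpha_{ik})^{1/2}$.
2. On the second batch, give each $s\in G_{j+1}$ the score
$$T_s=1+\frac{\sum_o\big(X_{so}g_{jo}-\hat\kappa_j|X_{so}g_{jo}|\big)}{p\,\hat\kappa_j\sum_o|g_{jo}|}.$$
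3. Return the minimizer $\hat a$ of $\sum_s(\log\cosh b_s-T_sb_s)$ over $b\in V$ with $0\le b_s\le\operatorname{artanh}(1-\delta)$ for all $s$.

The score $T_s$ estimates $\theta_s$. It is built to have small variance when both the source and the verdict rarely err. Step 3 is a convex logistic regression.

### 3.2 Choosing the Panels

Let $C_0,C_1,C_2,C_3$ be large universal constants, chosen in this order. Put

$$D=d+1,\qquad \Delta=C_1(\sqrt{r\ell}+r\ell)/p,\qquad \Delta'=\max\{\Delta,1/5\}.$$

**Algorithm 2: The full estimator.**

1. *Spectral weights.* Draw a uniformly random partition $G_1,G_2,G_3$ with sizes differing by at most one. Let the columns of $Q_j$ be an orthonormal basis of the restriction of $V+\mathbb R\mathbf 1$ to $G_j$. Set
$$\mathbf x_{jo}=Q_j^\top(X_{so})_{s\in G_j},\qquad R_j^2=C_0\big(\|\mathbf x_{jo_0}\|^2+pD+D/\Delta\big),\qquad U_{jo}=\mathbf x_{jo}\mathbb 1\{\|\mathbf x_{jo}\|\le R_j\}.$$
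On one batch, compute
$$W_{ij}=\frac1{n_0p^2}\sum_oU_{io}U_{jo}^\top,\qquad \sigma_{ij}=\|W_{ij}\|,\qquad \hat\rho_j=\frac{\sigma_{ij}\sigma_{jk}}{\sigma_{ik}}.$$
Let $\mathbf b_j$ be a top left singular vector of $W_{j,j+1}$. For $s\in G_j$, set $v_s=\min\{1,\frac12\sqrt{\hat\rho_j}\,|(Q_j\mathbf b_j)_s|\}$.
2. *First fit.* Run Fit with this panel to obtain $\hat a^{(1)}$.
3. *Signal test.* If $m\delta^2<5\Delta'$ and $\sigma_{12}<C_2B\Delta'$, return $0$.
4. *Expert test.* Set
$$H=\exp\big(p\min_j\hat\rho_j/24\big)-1,\qquad t_0=(r/H^2)^{1/3},\qquad \tau=\sqrt{rt_0}/p,$$
$$E_t=\{s:\hat\epsilon^{(1)}_s\le t\},\qquad M=\max_{t_0\le t\le1/30}|E_t|/t.$$
If $t_0\le\delta$ or $t_0^2M\le C_3B^3(r/p+\tau)+3t_0$, return $\hat a^{(1)}$.
5. *Expert fit.* Let $t_*$ attain $M$. Split $E_{t_*}$ as evenly as possible into three groups and give its members weight $1/2$. Put all other sources in the first group with weight $0$. Return the result of Fit with this panel.

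The computation consists of linear algebra and at most two convex programs, so it takes polynomial time. The analysis treats these as solved exactly.

## 4. DATA FUSION WITH OPTIMAL GUARANTEES

### 4.1 Overview of the Guarantees

For $c>0$, let $\Gamma_c=e^{c\Lambda}-1$ and

$$\mathcal R_c=\frac dN\left(1+\frac1{\max\{\sqrt r,\ (r\Gamma_c)^{1/3},\ \delta\Gamma_c\}}\right).\tag{2}$$

We prove an upper bound with $c=1/130$ and a lower bound with $c=5$. An error of order $\min\{1,d/N\}$ is unavoidable even when every $y_o$ is given. The factor in parentheses is thus the price of missing ground truth.

- If $\Lambda\ge130B$, this factor is at most 2.
- If $\Lambda\le1$, then for both values of $c$,
$$\mathcal R_c\asymp\frac dN+\min\left\{\Big(\frac d{n\lambda^2}\Big)^{1/2},\ \Big(\frac d{n\lambda^2\delta}\Big)^{2/3},\ \frac d{n\lambda^2\delta^3}\right\}.$$

With a constant number $\lambda$ of observations per object, the rate has three phases.

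| Number of objects | Rate |
|---|---|
| $d\le n\le d/\delta^4$ | $(d/n)^{1/2}$ |
| $d/\delta^4\le n\le d/\delta^7$ | $(d/(n\delta))^{2/3}$ |
| $n\ge d/\delta^7$ | $d/(n\delta^3)$ |

The hard instances have a few accurate sources in a weak crowd. KL error is most sensitive to the accurate sources, and the crowd assesses them poorly. If they are numerous, however, they often report on the same objects and assess one another. The exponent $2/3$ comes from balancing these effects.

### 4.2 Upper Bounds

**Theorem 1.** *(a) Let $n\ge C\ell(1+d/\Lambda+d/\Lambda^2)$. With probability at least $0.9$, the first fit $\hat a^{(1)}$ satisfies*

$$\mathcal L\le\frac CN\left(Bd+\frac{d+1/(m\delta^2)}{\delta\,\Gamma_{1/130}}\right).$$

*If the right side is at most $\delta/m$, the factor $B$ can be replaced by $1$.*

*(b) There is a constant $C_\delta$, depending only on $\delta$, such that the following holds for $n\ge C_\delta$. With a balanced partition and all weights equal to $\delta$, Fit achieves $\mathcal L\le C_\delta\,d/N$ with probability at least $0.9$.*

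Neither the square root nor the floor in (1) is therefore necessary. Our main theorem also covers small samples.

**Theorem 2.** *Let $n\ge C\ell$. With probability at least $0.9$, Algorithm 2 achieves*

$$\mathcal L\le CB^2\left[(B+\ell)\,\mathcal R_{1/130}+\frac{\mathbb 1\{m<\delta^{-3}\}}{m}\right].$$

This implies (1) under the same condition on $n$. If $d\le N$, then $\mathcal R_c\le2\sqrt{d/N}$, while $B^2(B+\ell)\lesssim\delta^{-1/2}\log(nm)$ and $B^2\lesssim1/\delta$. If $d>N$, the trivial bound $\mathcal L\le B/2$ suffices.

### 4.3 The Lower Bound

We state the lower bound for the squared Hellinger distance

$$\mathsf h^2(A,A')=(\sqrt A-\sqrt{A'})^2+(\sqrt{1-A}-\sqrt{1-A'})^2.$$

This is at most either KL divergence. The bound therefore applies to the loss in [1] as well as to $\mathcal L$.

**Theorem 3.** *Let $\delta\le1/4$, $d\ge2$ and $m\ge d/\delta^3$. There are features such that, for every estimator, some admissible $w^*$ and object values give*

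$$\frac1m\sum_s\mathsf h^2(A_s,A_s^*)\gtrsim\min\{1,\mathcal R_5\}$$

*with probability at least $1/4$. With $\min\{1,d/N\}$ on the right, this holds for all $m\ge d$, even if the object values are revealed.*

*Discussion.* Under the hypotheses of Theorems 2 and 3, the two bounds agree within a factor $O(B^2(B+\ell))$ when $\Lambda\le1$ or $\Lambda\ge130B$. For large $n$, Theorem 1(a) reduces this factor to a universal constant. Between the two ranges of $\Lambda$, the different values of $c$ amount to a constant rescaling of $\lambda$, a gap we do not close. For $m<d/\delta^3$ the upper bounds still hold, and $d/N$ is optimal for fixed $\delta$, but we do not claim that the dependence on $\delta$ is optimal.

## 5. RELATED WORK

**Guarantees with source features.** The closest work is [1]. The model is theirs, as is the idea of fitting a logistic regression to corrected agreement counts. Correcting a loss for label noise also appears in Natarajan et al. [12].

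**Guarantees without source features.** With one indicator feature per source, the model is the one-coin case of Dawid and Skene [2]. Gao and Zhou [3] analyze projected EM with complete observations and $n\ge m^2\log n$. Zhang et al. [4] obtain squared error $\tilde O(1/(np))$ when all object values can be recovered. Bonald and Combes [5] give minimax bounds in the maximum norm, and Ma et al. [6] treat irregular observation patterns. In weak supervision, Fu et al. [7] bound the Euclidean error. Chen et al. [8] obtain a total KL error of order $m/n$ for complete observations, with constants that depend on the accuracies. None of these results replaces $m$ by $d$. To our knowledge, the $n^{-2/3}$ phase is new. The $n^{-1/2}$ phase parallels the known rate for symmetric Gaussian mixtures [14].

**Techniques.** Recovering accuracies from three pairwise agreements is the triplet method [5, 7, 9]. Splitting sources into three groups for a spectral first stage follows [4], and earlier spectral estimators include [10, 11]. Lemma 1(a) is a self-concordance estimate in the style of Bach [13]. The lower bound uses Assouad's method [16].

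## 6. CONCLUSION

Source accuracies can be learned without ground truth at the rate $d/N$, for any features. For many sources, formula (2) gives the cost of having no labels, up to logarithmic factors and the constant $c$. The sharp value of that constant and the optimal dependence on $\delta$ for few sources remain open.

# APPENDIX

## A. TOOLS FOR THE UPPER BOUNDS

Let $\Phi=\sum_sa_s\theta_s$, and let $|h|$ be the entrywise absolute value of $h$. All true and estimated coordinates lie in $[0,\operatorname{artanh}(1-\delta)]\subseteq[0,B/2]$. Since $a/\tanh a$ is increasing, $\theta_s\le a_s\le B\theta_s$. Whenever we take some $C_i$ large, the hidden constants at that step do not depend on it.

### A.1 Curvature of the Loss

**Lemma 1.**

*(a) $\max\{\epsilon_s,\hat\epsilon_s\}h_s^2\le(1+2|h_s|)J_s\le2BJ_s$.*

*(b) $\delta h_s^2\le J_s$.*

*(c) If one of $\epsilon_s,\hat\epsilon_s$ exceeds twice the other, the larger is at most $8J_s$.*

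*(d) $\langle\theta,|h|\rangle^2\lesssim J\Phi/(B\delta)$.*

*Proof.* (a) For $b,z\ge0$,

$$\tanh(b+z)-\tanh b=\frac{\sinh z}{\cosh b\,\cosh(b+z)}\ge\frac{1-e^{-2z}}{2\cosh^2b}\ge\frac{(1-\tanh b)\,z}{1+2z}.$$

Take $b=\min\{a_s,\hat a_s\}$ and $z=|h_s|$.

(b) The derivative of $\tanh$ is at least $\delta$ on the allowed interval.

(c) Let $\bar\epsilon$ be the larger value. Between $a_s$ and $\hat a_s$ the derivative of $\tanh$ is at most $2\bar\epsilon$. Hence $J_s\ge(\hat\theta_s-\theta_s)^2/(2\bar\epsilon)\ge\bar\epsilon/8$.

(d) Let $q_s=\delta+\epsilon_s/B$, so that $q_sh_s^2\le3J_s$ by (a) and (b). By Cauchy–Schwarz, it suffices to show $\theta_s/q_s\lesssim a_s/(B\delta)$. If $\epsilon_s\ge\sqrt\delta$, use $\theta_s/q_s\le Ba_s/\sqrt\delta$ and $B^2\sqrt\delta\lesssim1$. Otherwise $a_s\ge\frac14\log(1/\delta)\ge B/8$ and $\theta_s/q_s\le1/\delta$. ∎

### A.2 The Error of One Fit

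Fix a panel. The variables $Y_{jo}=y_og_{jo}$ are independent over $j$ and $o$, and identically distributed over $o$. Dropping the index $o$, write

$$\mu_j=\mathbb EY_j,\qquad \pi_j=\mathbb E|Y_j|,\qquad \kappa_j=\mu_j/\pi_j,\qquad e_j=Y_j-\kappa_j|Y_j|.$$

Then $\mathbb Ee_j=0$. For $\chi,\omega>0$, we say that the panel has *quality* $(\chi,\omega)$ if, for each $j$,

$$\mu_j>0,\qquad \mathbb EY_j^2\le\chi\mu_j^2,\qquad \mathbb Ee_j^2\le\omega\mu_j^2.$$

Necessarily $\chi\ge1$. Since $|e_j|\le2|Y_j|$, we may assume $\omega\le4\chi$.

**Lemma 2.** *If the panel has quality $(\chi,\omega)$ and $n\ge C\chi^2$, then with probability at least $0.99$ the output of Fit satisfies*

$$J\lesssim(1+\|h\|_\infty)\frac{r\chi}p+\sqrt{\frac{r\omega}p}\,\|h\|+\sqrt{\frac{\chi\omega}n}\,\langle\theta,|h|\rangle.$$

*Proof.* Put $\eta=\sqrt{\chi\omega/n}\le2\chi/\sqrt n$, which is small by hypothesis. We use Markov's or Chebyshev's inequality fifteen times, each with failure probability at most $10^{-4}$.

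**Step 1: calibration.** The sum $\sum_o|Y_{io}Y_{jo}|$ has mean $n_0\pi_i\pi_j$ and variance at most $n_0\chi^2\pi_i^2\pi_j^2$. It is therefore at least half its mean. The variable

$$Y_iY_j-\kappa_i\kappa_j|Y_iY_j|=e_iY_j+\kappa_i|Y_i|e_j$$

has mean zero and second moment at most $4\chi\omega\mu_i^2\mu_j^2$. Hence $|\alpha_{ij}/(\kappa_i\kappa_j)-1|\lesssim\eta$, and so

$$|\hat\kappa_j/\kappa_j-1|\le C\eta\le1/2.$$

**Step 2: the scores.** Condition on the first batch and fix $j$. On the second batch let $\hat e_o=Y_{jo}-\hat\kappa_j|Y_{jo}|$. Step 1 and $\chi^2\le n$ give

$$|\mathbb E\hat e_o|\lesssim\eta\mu_j,\qquad \mathbb E\hat e_o^2\lesssim(\omega+\eta^2\chi)\mu_j^2\lesssim\omega\mu_j^2.$$

By Chebyshev's inequality,

$$\Big|\sum_o\hat e_o\Big|\lesssim n\eta\mu_j,\qquad \nu_j:=p\hat\kappa_j\sum_o|Y_{jo}|\gtrsim np\mu_j.\tag{3}$$

For $s\in G_{j+1}$, the summand in the numerator of $T_s$ equals

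$$\zeta_{so}=(Z_{so}-|Z_{so}|)Y_{jo}+|Z_{so}|\hat e_o.$$

Its conditional mean given the verdicts of group $j$ is $p(\hat e_o-\epsilon_sY_{jo})$. Let $\xi_s$ be the sum over $o$ of $\zeta_{so}$ minus this conditional mean. Since $\nu_j=p\sum_o(Y_{jo}-\hat e_o)$,

$$\nu_j(T_s-\theta_s)=\xi_s+p\theta_s\sum_o\hat e_o.\tag{4}$$

Given those verdicts, the $\xi_s$ with $s\in G_{j+1}$ are independent and centered. They are therefore uncorrelated. Since $\mathbb E(Z_{so}-|Z_{so}|)^2=2p\epsilon_s$,

$$\mathbb E\xi_s^2\lesssim np\mu_j^2q_s,\qquad q_s:=\chi\epsilon_s+\omega.$$

**Step 3: the regression.** Let $\Pi$ be the orthogonal projector onto $\{(\sqrt{q_s}\,b_s)_{s\in G_{j+1}}:b\in V\}$. Its rank is at most $d$, so

$$\mathbb E\big\|\Pi(\xi_s/\sqrt{q_s})_s\big\|^2=\sum_s\Pi_{ss}\,\mathbb E\xi_s^2/q_s\lesssim dnp\mu_j^2.$$

Apply Markov's inequality, and then Cauchy–Schwarz with $h\in V$. Together with (3) and (4), summed over the three groups, this gives

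$$\langle T-\theta,h\rangle\lesssim\Big(\frac rp\sum_sq_sh_s^2\Big)^{1/2}+\eta\langle\theta,|h|\rangle.$$

The true vector $a$ is feasible, so first-order optimality gives $\langle\hat\theta-T,h\rangle\le0$. That is, $J\le\langle T-\theta,h\rangle$. By Lemma 1(a),

$$\sum_sq_sh_s^2\le\chi(1+2\|h\|_\infty)J+\omega\|h\|^2.$$

Absorbing the term that contains $\sqrt J$ proves the lemma. ∎

We use the following special case. If $\chi\lesssim1+1/u$ and $\omega\lesssim t/(u(1+u))$, the conclusion becomes

$$J\lesssim(1+\|h\|_\infty)\frac rp\Big(1+\frac1u\Big)+\sqrt{\frac{rt}{pu}}\,\|h\|+\frac1u\sqrt{\frac tn}\,\langle\theta,|h|\rangle.\tag{5}$$

**Lemma 3.** *Suppose that every group satisfies $\sum_{G_j}v_s^2\le\sum_{G_j}v_s\theta_s$ and $p\sum_{G_j}v_s\theta_s\ge x>0$. Then the panel has a quality $(\chi,\omega)$ with*

$$\chi\lesssim1+\frac1x,\qquad \omega\lesssim\min\Big\{\frac1{e^{x/3}-1},\ \Big(1+\frac1x\Big)^2e^{-x/3}\,p\sum_{s:v_s>0}\epsilon_s\Big\}.$$

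*Proof.* Fix a group. The bounds decrease in $x$, so we may take $x=p\sum v_s\theta_s$. Let $\Sigma=\sum v_sZ_s$ and $Y=\operatorname{clip}\Sigma$. For $v_s\in[0,1]$,

$$\mathbb Ee^{-v_sZ_s}=1+p(\cosh v_s-1-\theta_s\sinh v_s)\le\exp\big(p(\tfrac23v_s^2-v_s\theta_s)\big).$$

Thus $\mathbb Ee^{-\Sigma}\le e^{-x/3}$. As $\operatorname{clip}z\ge1-e^{-z}$, we get $\mu\ge1-e^{-x/3}\gtrsim\min\{1,x\}$. Also $\mathbb EY^2\le\min\{1,x+x^2\}$. These give the bound on $\chi$.

Next, $e_j=(Y-|Y|)+(1-\kappa)|Y|$ and $|e_j|\le2$. Hence

$$\mathbb Ee_j^2\le2\mathbb E|e_j|\le4(\pi-\mu)\le8P(\Sigma<0)\le8e^{-x/3}.$$

This gives the first bound on $\omega$ for $x\ge1$. For $x<1$ it follows from $\omega\le4\chi$.

Finally, $\Sigma<0$ requires a wrong report by a source of positive weight. Since $\mathbb Ee^{-v_sZ_s}\ge e^{-1}$, independence gives

$$P(\Sigma<0)\le\sum_{s\in G_j:\,v_s>0}\mathbb E\big[\mathbb 1\{Z_s=-1\}e^{-\Sigma}\big]\le e^2e^{-x/3}\sum_{s:v_s>0}\frac{p\epsilon_s}2.$$

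This gives the second bound on $\omega$. ∎

### A.3 The Spectral Panel

For the random partition of Algorithm 2, define

$$\beta_j=Q_j^\top(\theta_s)_{s\in G_j},\qquad \rho_j=\|\beta_j\|^2,\qquad \rho=\min_j\rho_j.$$

**Lemma 4.** *We have $m\delta^2/5\le\rho_j\le\|\theta\|^2\le\Phi$. With probability at least $0.99$, $\Phi\le6000B(1+\rho)$.*

*Proof.* Every group has at least $m/5$ sources. The range of $Q_j$ contains the constant vector, which gives the first inequality. The next two are immediate.

The range also contains the restriction of $a$. Using $a_s\le B\theta_s$,

$$\rho_j\ge\frac{(\sum_{G_j}a_s\theta_s)^2}{\sum_{G_j}a_s^2}\ge\sum_{s\in G_j}\frac{a_s\theta_s}B.$$

The last sum samples numbers in $[0,1]$ without replacement. Its mean is at least $\Phi/(5B)$, and its variance is at most its mean. If $\Phi>6000B$, Chebyshev's inequality shows that all three sums are at least $\Phi/(10B)$ with probability at least $0.99$. Otherwise the claim is trivial. ∎

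We use the matrix Bernstein inequality [15, Theorem 1.6]. Let $S_i$ be independent centered $D_1\times D_2$ matrices with $\|S_i\|\le R$. If $\|\sum\mathbb ES_iS_i^\top\|$ and $\|\sum\mathbb ES_i^\top S_i\|$ are at most $\mathsf v$, then

$$P\Big(\Big\|\sum S_i\Big\|\ge z\Big)\le(D_1+D_2)\exp\Big(-\frac{z^2/2}{\mathsf v+Rz/3}\Big).$$

**Lemma 5.** *Let $n\ge C_1\ell$. For any partition, with probability at least $0.99$,*

$$\|W_{ij}-\beta_i\beta_j^\top\|\le0.01\sqrt{(\rho_i+\Delta)(\rho_j+\Delta)}\qquad\text{for all }i\ne j.$$

*Proof.* Neither $R_j$ nor $W_{ij}$ depends on the signs $y_o$, so take $y_o=1$. Then $\mathbf x_{jo}$ has mean $p\beta_j$ and covariance at most $pI$. Hence

$$\|\mathbb E\mathbf x_{jo}\mathbf x_{jo}^\top\|\le p(1+p\rho_j),\qquad \mathbb E\|\mathbf x_{jo}\|^2\le p(D+p\rho_j).\tag{6}$$

Put $\bar\rho_j=\rho_j+\Delta$ and $K_j=p^2\rho_j+pD+D/\Delta$. With probability at least $0.997$, we have $\|\mathbf x_{jo_0}-p\beta_j\|^2\le1000pD$ for all $j$. This implies $R_j^2\asymp C_0K_j$. Condition on such an outcome for $o_0$.

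Let $\tilde\beta_j=\mathbb EU_{jo}/p$. The groups are independent, so $\mathbb EW_{ij}=\tilde\beta_i\tilde\beta_j^\top$. Cauchy–Schwarz in each direction, Markov's inequality and (6) give

$$\|\tilde\beta_j-\beta_j\|^2\le\frac{(1+p\rho_j)(D+p\rho_j)}{R_j^2}\le\frac{2K_j\bar\rho_j}{R_j^2}\lesssim\frac{\bar\rho_j}{C_0}.$$

For large $C_0$, the bias of $W_{ij}$ is thus at most $0.005\sqrt{\bar\rho_i\bar\rho_j}$.

Now apply matrix Bernstein to the centered matrices $U_{io}U_{jo}^\top$. Their norms are at most $2R_iR_j$. By (6), we may take $\mathsf v$ to be the larger of $n_0p^2(D+p\rho_j)(1+p\rho_i)$ and the same expression with $i,j$ exchanged. The definition of $\Delta$ and the hypothesis on $n$ give

$$\frac{\ell D}{np^2}\le\frac{2\Delta^2}{C_1^2},\qquad \frac{\ell D}{np}\le\frac{2\Delta}{C_1},\qquad \frac\ell n\le\frac1{C_1}.$$

It follows that $\mathsf v\ell/(np^2)^2\lesssim\bar\rho_i\bar\rho_j/C_1$ and $\ell K_j/(np^2)\lesssim\bar\rho_j/C_1$. So for each pair, with probability at least $0.999$,

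$$\|W_{ij}-\mathbb EW_{ij}\|\lesssim\frac{\sqrt{\mathsf v\ell}+R_iR_j\ell}{np^2}\lesssim\big(C_1^{-1/2}+C_0/C_1\big)\sqrt{\bar\rho_i\bar\rho_j}.$$

Taking $C_1$ large completes the proof. ∎

**Lemma 6.** *Suppose that $n\ge C_1\ell$, the event of Lemma 5 holds, and $\rho\ge\Delta$. Then*

$$H\ge\max\{\Gamma_{1/130},\ p\rho/26\}.$$

*With conditional probability at least $0.99$, the first fit satisfies (5) with $u=H$ and $t=1$.*

*Proof.* We have $\|W_{ij}-\beta_i\beta_j^\top\|\le0.02\sqrt{\rho_i\rho_j}$. Hence $\sigma_{ij}/\sqrt{\rho_i\rho_j}\in[0.98,1.02]$ and $\hat\rho_j/\rho_j\in[0.94,1.07]$. This gives $H\ge e^{p\rho/26}-1$. The first claim follows because $p\rho\ge\Lambda/5$.

Evaluating $W_{j,j+1}$ on its top singular vectors gives $|\langle\mathbf b_j,\beta_j\rangle|\ge0.96\sqrt{\rho_j}$. Let $z_s=\frac12\sqrt{\hat\rho_j}\,|(Q_j\mathbf b_j)_s|$. Since $\theta_s\ge0$,

$$\sum_{G_j}z_s\theta_s\ge0.46\rho_j,\qquad \sum_{G_j}z_s^2\le0.27\rho_j.$$

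As $0\le z_s-v_s\le z_s^2/4$, we obtain $\sum_{G_j}v_s\theta_s\ge0.39\rho_j\ge\sum_{G_j}v_s^2$.

Lemma 3 now applies with $x=p\min_j\hat\rho_j/4$, for which $e^{x/3}=(1+H)^2$. It gives $\chi\lesssim1+1/H$ and $\omega\lesssim1/(H(1+H))$. Finally, $n\ge C_1$ and $H\ge p\Delta/26\ge C_1/(26\sqrt n)$. So $n\ge C\chi^2$ for large $C_1$, and Lemma 2 applies. ∎

## B. PROOFS

For Algorithm 2 we work on the events of Lemmas 4 and 5, and on the event of Lemma 2 for each fit that we analyze. Each panel depends only on earlier data, so the total failure probability is at most $0.04$. We write $J^{(1)}$ and $J^{(2)}$ for the losses of the two fits.

### B.1 Proof of Theorem 1

(a) The hypothesis gives $n\ge C_1\ell$ and $\rho\ge m\delta^2/5\ge\Delta$, so Lemma 6 applies. Lemmas 1 and 4 give

$$\|h\|^2\le J^{(1)}/\delta,\qquad \langle\theta,|h|\rangle^2\lesssim J^{(1)}(1+\rho)/\delta.$$

Substituting in (5) and absorbing the square roots of $J^{(1)}$,

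$$J^{(1)}\lesssim(1+\|h\|_\infty)\frac rp\Big(1+\frac1H\Big)+\frac r{p\delta H}+\frac{1+\rho}{n\delta H^2}.$$

Since $H\ge p\rho/26$ and $1+\|h\|_\infty\lesssim B\lesssim1/\delta$,

$$J^{(1)}\lesssim\frac1{np}\left[(1+\|h\|_\infty)\,d+\frac{d+1/\rho}{\delta H}\right].\tag{7}$$

Divide by $m$, and use $H\ge\Gamma_{1/130}$ and $\rho\ge m\delta^2/5$. This is the stated bound. If it is at most $\delta/m$, then $J^{(1)}\le\delta$. Lemma 1(b) then gives $\|h\|_\infty\le1$, and (7) gives the bound without $B$.

(b) Lemma 3 applies with $x=\Lambda/5\ge2\delta^2/5$. It gives $\chi=O_\delta(1)$ and $\omega=O_\delta(1/\lambda)$. Substitute $\|h\|^2\le J/\delta$ and $\langle\theta,|h|\rangle^2\le mJ/\delta$ in Lemma 2. The result is $J=O_\delta\big(r/p+m/(n\lambda)\big)=O_\delta(md/N)$. ∎

### B.2 Proof of Theorem 2

Write $\Gamma=\Gamma_{1/130}$ and $u_*=\max\{\sqrt r,(r\Gamma)^{1/3},\delta\Gamma\}$. Then $m\mathcal R_{1/130}=\frac rp(1+1/u_*)$.

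**Case 1: the condition of the signal test holds.** The output is $0$, so $J=\Phi$. Either $\rho<\Delta$, or Lemma 5 gives $0.98\rho\le\sigma_{12}<C_2B\Delta'$. In both cases Lemma 4 gives $J\lesssim B^2\Delta'$. There are three possibilities.

- If $\Delta\le1/5$, then $m\delta^2<1$, so $m<\delta^{-3}$. Here $J\lesssim B^2$.
- If $\Delta>1/5$ and $r\ell\ge1$, then $\Delta\lesssim\ell r/p$.
- If $\Delta>1/5$ and $r\ell<1$, then $\Lambda<5p\Delta\lesssim\sqrt{r\ell}<1$. Hence $\Gamma\lesssim\sqrt{r\ell}$ and $u_*\lesssim\sqrt{r\ell}$. So $\Delta\lesssim\sqrt{r\ell}/p\lesssim\ell r/(pu_*)$.

Each gives the claimed bound.

**Preparation for the other cases.** Suppose that the condition fails. We claim that $\rho\ge\Delta'$. If $m\delta^2\ge5\Delta'$, this follows from Lemma 4. Otherwise Lemmas 4 and 5 give

$$C_2B\Delta'\le\sigma_{12}\le2\Phi+\Delta\le12000B(1+\rho)+\Delta'.$$

The claim follows for large $C_2$, because $\Delta'\ge1/5$.

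Lemma 6 therefore applies. Since $\rho\ge1/5$,

$$\|\theta\|^2\le\Phi\lesssim B\rho\lesssim BH/p.\tag{8}$$

Also $H\ge C_1\sqrt r/26$, so $t_0\le1/30$ for large $C_1$. From $r=t_0^3H^2$ and $H\ge\Gamma$,

$$\tau=\frac{t_0^2H}p=\frac r{p\,t_0H},\qquad \sqrt r\le t_0H,\qquad u_*\le\max\{t_0,\delta\}H.\tag{9}$$

**Case 2: $t_0\le\delta$.** The output is the first fit. By (7) and (9), $J^{(1)}\lesssim Br/p+r/(pu_*)$, as required.

From now on $t_0>\delta$, so $\tau\le r/(pu_*)$. It suffices to prove

$$J\lesssim B^3(r/p+\tau)+\mathbb 1\{m<\delta^{-3}\}.\tag{10}$$

For the first fit, (5), (8) and $1/n\le r$ give

$$J^{(1)}\lesssim B(r/p+\tau)+\sqrt{B\tau t_0}\,\|h\|.$$

Apply Lemma 1(a) outside $E_{t_0}$, and use $|h_s|\le B$ inside it. As $|E_{t_0}|\le t_0M$, this gives $t_0\|h\|^2\le2BJ^{(1)}+B^2t_0^2M$. Therefore

$$J^{(1)}\lesssim B^2(r/p+\tau)+\sqrt{B^3\tau\cdot t_0^2M}.\tag{11}$$

**Case 3: $t_0^2M\le C_3B^3(r/p+\tau)+3t_0$.** The output is the first fit, and (11) gives $J^{(1)}\lesssim B^3(r/p+\tau)+t_0$. We always have $t_0\le1$. If $m\ge\delta^{-3}$, then also

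$$\tau/t_0=t_0H/p\ge\delta\rho/26\ge1/130.$$

This proves (10).

**Case 4: the expert fit is run.** For large $C_3$, inequality (11) gives

$$8J^{(1)}\le t_0^2M.\tag{12}$$

*The experts form a good panel.* Let $k=|E_{t_*}|=t_*M\ge t_0M>3$. By Lemma 1(c) and (12),

$$\sum_{s\in E_{t_*}}\epsilon_s\le2t_*k+8J^{(1)}\le3t_*k\le k/10.$$

Each group contains $k_j\ge k/5$ experts, so their values $\theta_s$ sum to at least $k_j/2$. Lemma 3 therefore applies with $x=pk/20$. With $u=pk$, it gives

$$\chi\lesssim1+\frac1u,\qquad \omega\lesssim\Big(1+\frac1u\Big)^2e^{-u/60}\,t_*u\lesssim\frac{t_*}{u(1+u)}.$$

Moreover, $u\ge pt_0M\ge C_3p\tau/t_0=C_3t_0H\ge C_3/\sqrt n$. So $n\ge C\chi^2$, and the expert fit satisfies (5) with this $u$ and $t=t_*$.

*The first fit missed few accurate sources.* Let $t\in[t_0,1/30]$. By Lemma 1(c), a source with $\epsilon_s\le t/2$ that is not in $E_t$ contributes at least $t/8$ to $J^{(1)}$. Hence

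$$\#\{s:\epsilon_s\le t/2\}\le tM+8J^{(1)}/t\le2tM.\tag{13}$$

We deduce that

$$\Psi:=\sum_s\frac{\theta_s^2}{\epsilon_s+t_0}\lesssim BM.\tag{14}$$

Indeed, by (13), the sources with $\epsilon_s\le t_0/2$ contribute at most $2M$. Each range $\epsilon_s\in(t/4,t/2]$ with $t=2^{-i}/30\ge t_0$ contributes at most $8M$. These ranges cover $(t_0/2,1/60]$, and there are $O(B)$ of them because $t_0>\delta$. By (8) and (9), the remaining sources contribute at most $60\|\theta\|^2\lesssim B\tau/t_0^2\le BM$.

*The error of the expert fit.* Let $h$ now refer to the expert fit, and put $\mathcal Q=\sum_s(\epsilon_s+t_0)h_s^2$. Lemma 1(a) and (13) give

$$\mathcal Q\le6BJ^{(2)}+2B^2t_0^2M.$$

Also $\|h\|^2\le\mathcal Q/t_0$ and $\langle\theta,|h|\rangle^2\le\Psi\mathcal Q$. Substitute these in (5), using (14), $u=pt_*M\ge t_0H$ and $t_*\ge t_0$:

$$J^{(2)}\lesssim B(r/p+\tau)+\sqrt{\frac{Br\,\mathcal Q}{p^2t_0M}}=B(r/p+\tau)+\sqrt{\frac{B\tau^2\mathcal Q}{t_0^2M}}.$$

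Since $t_0^2M\ge B^2\tau$, the last term is $O\big(\sqrt{\tau J^{(2)}}+B^{3/2}\tau\big)$. Hence $J^{(2)}\lesssim B^{3/2}(r/p+\tau)$, which proves (10). ∎

### B.3 Proof of Theorem 3

Write $\Gamma=\Gamma_5$. Fix $\epsilon\in[\delta,1/4]$ and $u\in[pd,\lambda]$, and put $q=\min\{1,u+\epsilon\Gamma\}$. We first construct features on which every estimator, for some instance and with probability at least $1/4$, has

$$\frac1m\sum_s\mathsf h^2(A_s,A_s^*)\gtrsim\frac1\lambda\min\Big\{u\epsilon,\frac rq\Big\}.\tag{15}$$

**Step 1: the instances.** Form $k=d-1$ blocks of $b=\lfloor u/(pk)\rfloor$ sources each, and call their members experts. Then $u/2\le pkb\le u$ and $kb\le m$. The other sources form the crowd and have $\theta_s=\delta$. The features are the indicators of the blocks and of the crowd.

Let $\gamma\in(0,1]$. For $z\in\{0,1\}^k$, give block $j$ the value $\theta_s=1-\epsilon(1+\gamma z_j)$. These values lie in $[1/2,1-\delta]$, so all instances are admissible. Draw $z$ and the object values uniformly and independently.

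**Step 2: the information in one object.** Compare two vectors $z$ that differ only at $j$. For $\pm1$ variables with means $\alpha$ and $\alpha'$, the KL divergence is at most $(\alpha-\alpha')^2/(1-\alpha'^2)$. If $y_o$ is revealed, each report from block $j$ therefore contributes at most $\gamma^2\epsilon$. So the divergence per object is at most $pb\gamma^2\epsilon$, whether or not $y_o$ is revealed.

For a second bound, keep $y_o$ hidden and condition on the set of experts who report. This set has the same law under both hypotheses. If block $j$ is silent, the divergence is zero.

Suppose that at least two experts report. We then use the bound with $y_o$ revealed. The expected number of reports from block $j$ accompanied by another expert report is at most $pb\cdot pkb\le pbu$. These outcomes contribute at most $pbu\gamma^2\epsilon$.

Suppose that exactly one expert reports and that it belongs to block $j$. This has probability at most $pb$. The crowd's reports have the same law under both hypotheses. Given them, $y_o$ has mean $\tanh L$, where

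$$L=a_0\sum_{s\in\text{crowd}}X_{so},\qquad a_0=\operatorname{artanh}\delta.$$

The expert's report then has mean $\theta_s\tanh L$. The conditional divergence is at most

$$\frac{\gamma^2\epsilon^2\tanh^2L}{1-\tanh^2L}=\gamma^2\epsilon^2\sinh^2L.$$

For a crowd source, direct calculation gives $\mathbb Ee^{-2a_0Z_{so}}=1$ and $\mathbb Ee^{2a_0Z_{so}}=1+4p\delta^2/(1-\delta^2)\le e^{5p\delta^2}$. Since $\sinh^2$ is even, $\mathbb E\sinh^2L\le(e^{5\Lambda}-1)/4\le\Gamma$.

The two bounds together show that the divergence per object is at most $pb\gamma^2\epsilon q$. As $pb\le2u/d$, the divergence for all $n$ objects is at most $2u\epsilon\gamma^2q/r$.

**Step 3: from testing to estimation.** Take $\gamma^2=\min\{1,r/(100u\epsilon q)\}$. By Pinsker's inequality, neighboring hypotheses are within total variation distance $0.1$. Any guess of $z_j$ is then wrong with probability at least $0.45$. Thus at least a quarter of the $k$ guesses are wrong with probability at least $(0.45-0.25)/0.75>1/4$.

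Given an estimator, guess $z_j$ by choosing the candidate with the smaller summed $\mathsf h^2$ on block $j$. The two candidates differ by $\mathsf h^2\gtrsim\gamma^2\epsilon$ per source. By the triangle inequality, a wrong guess forces a summed error $\gtrsim b\gamma^2\epsilon$ on that block.

So with probability greater than $1/4$, the average error is $\gtrsim kb\gamma^2\epsilon/m\gtrsim u\gamma^2\epsilon/\lambda$. The same holds for some fixed $z$ and object values, which proves (15).

**Step 4: choosing the parameters.** Taking $\epsilon=1/4$ and $u=\lambda$ gives the bound $\min\{1,d/N\}$. This choice needs only $m\ge d$. It has $q=1$, so the argument holds with the object values revealed.

Now let $u_*=\max\{\sqrt r,(r\Gamma)^{1/3},\delta\Gamma\}$. If $u_*\ge1$, then $\mathcal R_5\le2d/N$ and we are done. Otherwise take

$$u=u_*,\qquad \epsilon=\max\{\delta,\ r/(4u^2)\}.$$

These are allowed: $u^2\ge r$ gives $\epsilon\le1/4$, and $m\ge d/\delta^3$ gives

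$$pd\le\lambda\delta^3\le\delta\Gamma\le u<1<\lambda.$$

Since $\delta\Gamma\le u$ and $r\Gamma\le u^3$, we have $\epsilon\Gamma\le u$ and hence $q\le2u$. Also $u\epsilon\ge r/(4u)$. The right side of (15) is therefore at least $r/(4\lambda u_*)\ge\mathcal R_5/8$. ∎
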